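# Distribution and Sharing of the Retransmissions in a Batch of Bounded Documents

Claude

*Autonomous unpublished manuscript*

**Abstract.** When documents of size at most $b$ are sent over a channel with failures, the number of retransmissions of one document can have a power law body and an exponential tail. The body suggests that a slow batch of $m$ documents is caused by a single document, while the tail suggests that the cause is spread over many. We show that, for large $b$, these are the two extremes of one law. We assume that the hazard functions of the untruncated size $L$ and of the channel availability are proportional with ratio $\alpha$, up to a smooth slowly varying factor. Given that the batch needs more than $n$ attempts, the shares of the documents in the excess are asymptotically Poisson–Dirichlet with parameter $\theta$, where $1/\theta=1/(\alpha m\mathbb P[L>b])+\log(n/m)/m$. For $\alpha<2$ this holds uniformly over all $m,n$ for which the event is rare, and for every $\alpha>0$ it holds uniformly over an explicit large deviation zone. In this zone we also find the exact asymptotics of the probability of the event, uniformly in $m$, $n$ and large $b$. It is the product of the Chernoff bound, an incomplete Gamma factor and $\theta^\theta e^{-\theta}/\Gamma(\theta)$.

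## 1. Introduction

A system that restarts interrupted work can generate heavy tails from light-tailed ingredients. This was observed in [10] and analyzed in [2, 14]. In particular, if the hazard functions of the document size $L$ and of the channel availability period $A$ are proportional with ratio $\alpha$, then the number of retransmissions has a power law tail of index $\alpha$.

A limit $b$ on the document size cuts this power law off. After partial results in [19], Jelenković and Skiani [12] approximated the whole distribution of the number of attempts $N_b$, uniformly in the level and in $b$, by a power law multiplied by an incomplete Gamma function. The power law prevails up to levels of order $1/\mathbb P[A>b]$, and the decay is geometric afterwards.

Documents, however, are usually sent in batches, and the user waits for the last one. Let $S$ be the total number of attempts for $m$ independent documents. *If $S$ exceeds a large level $n$, how many documents are responsible?* Heavy-tailed theory answers that one is, whereas Cramér's theory answers that no document has a noticeable share. Since $N_b$ has features of both kinds, one might expect the answer to change where its power law turns into the exponential tail.

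This is not what happens. The geometric tail in [12] carries a prefactor of order $1/n$, for every $\alpha$, and this prefactor decides the question. Our first main result, Theorem 1, states informally that

$$
\text{ranked shares of the excess, given }S>n\ \approx\ \mathrm{PD}(\theta),\qquad 
\frac1\theta=\frac{1}{\alpha m\,\mathbb P[L>b]}+\frac{\log^+(n/m)}{m}, \tag{1.1}
$$

where $\mathrm{PD}(\theta)$ is the Poisson–Dirichlet law. The result assumes the smooth proportionality condition (1.3) and large $b$. For $\alpha<2$ it covers every rare event $\{S>n\}$. For general $\alpha$ it covers an explicit zone, which for $\alpha>1$ contains all large $n\ge(1+\delta)\mathbb ES$.

The quantity $m\mathbb P[L>b]$ is the expected number of documents that would have violated the limit had it not been imposed. If it is small, one document is responsible, however deep in the exponential tail $n$ lies. If it is of order one and $\log n=o(m)$, several documents divide the excess in random proportions. If it is large, no document has a positive share until $\log n$ is of order $m$, and for still larger $n$ a single document takes over.

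Our second main result (Theorems 2 and 3) is an exact asymptotic formula, uniform in all three parameters within the same zone:

$$
\mathbb P[S>n]\approx \frac{\theta^\theta e^{-\theta}}{\Gamma(\theta)}\cdot
\frac{\mathbb P[N_b>y]}{\alpha\,\mathbb P[L>b]\,\mathbb P[A\le b]^{y}}\cdot
\inf_{t\ge0}e^{-tn}\,\mathbb Ee^{tS}. \tag{1.2}
$$

Here $y$ is the excess of $n$ over the ordinary demand of the batch, and the middle factor is explicit by [12]. The formula reduces to the single big jump approximation in the power law region, and to the Bahadur–Rao approximation [3] when $\theta\to\infty$. In general neither of these is valid. Already for fixed $m$, the approximation $m\mathbb P[N_b>n]$ must be multiplied by $(1+\alpha\mathbb P[L>b]\log n)^{m-1}$; see Proposition 4.

Several lines of work are related. The completion time of a fixed number of jobs under different scheduling policies is studied in [13]. Single big jump asymptotics, also for triangular arrays, are classical [5, 18], and our proof in the power law region follows the classical route. Truncated heavy-tailed sums are treated in [7, 9], where the summands are cut at a high level and a large deviation requires a deterministic number of jumps. In our model the limit $b$ bounds only the conditional mean of a summand, and the outcome is different. Uniform saddlepoint approximations for a fixed Gamma-like law are described in [15]. The prefactor $1/n$ corresponds to the degenerate shape parameter zero, and here the law also varies with $b$.

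The connection between weights $1/k$ and the Poisson–Dirichlet law is well known [1], and we borrow the size-biasing identity that is standard in that theory. For the exact weights $1/k$, that is, for permutations with a prescribed number of cycles, the largest part was analyzed by Kazimirov [16]. The second term in (1.1) is the counterpart of the scale $m/\log n$ in that problem. Local theorems for weights asymptotic to $1/k$ appear in [6]. The closest result for varying weights is [8], which obtains Poisson–Dirichlet limits with $\theta\le1$ for weights close to $\theta/(mk)$, at totals proportional to $m$ and under further assumptions on the bulk. To our knowledge, the appearance of this law in retransmissions, the parameter (1.1) and the uniform formula (1.2) are new.

From an engineering point of view, (1.1) indicates when it is worth looking for one bad document in a slow batch, and the relevant comparison is between $m$ and $1/\mathbb P[L>b]$. We count attempts, not transmission time. For $\alpha\ge2$ we do not treat the moderate deviations outside our zone.

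The model is described in Subsection 1.1, and Section 2 contains the main results. Section 3 gives examples, and the longer proofs are collected in Section 4.

### 1.1. Description of the Channel and the Batch

We use the channel of [12]. Let $L$ and $A$ be continuous nonnegative random variables of unbounded support, with distribution functions $F,G$ and tails $\bar F,\bar G$. A document has size $L_b$, distributed as $L$ given $L\le b$. The availability periods $A_1,A_2,\dots$ are i.i.d. copies of $A$, independent of the sizes. Throughout, we make the assumption under which [12] obtains exact asymptotics in the whole range:

$$
\bar F(x)=\frac{\bar G(x)^\alpha}{\ell(1/\bar G(x))},\qquad x\ge0, \tag{1.3}
$$

where $\alpha>0$ and $\ell$ is slowly varying and eventually differentiable, with $x\ell'(x)/\ell(x)\to0$.

**Definition 1.** The number of attempts for one document is $N=N_b=\inf\{k:A_k>L_b\}$. In a batch, $m$ documents of independent sizes are sent in turn, each starting in a new availability period. Their numbers of attempts $N_1,\dots,N_m$ are i.i.d. copies of $N$, and $S=N_1+\dots+N_m$.

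**Definition 2.** For an integer $n\ge1$, the *excess* $y$ is the unique positive solution of

$$
y+m\,\mathbb E[N\wedge y]=n. \tag{1.4}
$$

On $\{S>n\}$, the sequence of *shares* $\xi=(\xi_1,\xi_2,\dots)$ is the decreasing rearrangement of the numbers $N_i/(S-n+y)$, followed by zeros.

Thus $m\mathbb E[N\wedge y]$ is the ordinary demand of the batch, and $S-n+y$ is the amount by which it is exceeded. Note that $n-\mathbb ES\le y\le n$. We write

$$
q=\bar G(b),\qquad a=1/q,\qquad \lambda=-\log(1-q),\qquad c=\alpha\bar F(b),
$$

$$
\theta=\frac{mc}{1+c\log^+(n/m)},\qquad g(\theta)=\frac{\theta^\theta e^{-\theta}}{\Gamma(\theta)},\qquad B=\inf_{t\ge0}e^{-tn}\,\mathbb Ee^{tS}.
$$

The large deviation zone is the set where the following ratio is large:

$$
R=\frac{y^2/v}{1+qy+\log^+\!\big(1/(m\mathbb P[N>y])\big)},\qquad v=m\,\mathbb E(N\wedge y)^2. \tag{1.5}
$$

Its numerator measures the cost of a Gaussian fluctuation of size $y$, and its denominator the cost of one run of $y$ failures.

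Limits are taken along arbitrary sequences of triples $(m,n,b)$ with $b\to\infty$, so we may always pass to subsequences. The positive constants $C,\eta$ do not depend on $(m,n,b)$ and may change from line to line. The notation $\asymp$ means that a ratio is bounded above and below by such constants. Shares are regarded as elements of the space of nonincreasing sequences tending to zero, with the supremum norm, and $d_P$ is the Prokhorov distance between laws on this space. The facts that we use about $\mathrm{PD}(\theta)$ are listed in the Appendix.

## 2. Main Results

We first collect estimates for one document. By (1.3), $\bar G(L)$ has distribution function $H(x)=x^\alpha/\ell(1/x)$ on $(0,1]$, and $c=\alpha H(q)$. On some interval $(0,x_0]$, with $x_0\le1/2$, this law has a density $h$ such that $xh(x)\asymp H(x)$, and $xh(x)\sim\alpha H(x)$ as $x\downarrow0$. Given its size, a document needs a geometric number of attempts, so

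$$
\mathbb P[N=k]=\frac1{F(b)}\int_q^1x(1-x)^{k-1}\,dH(x). \tag{2.1}
$$

In particular, $\mathbb EN\le a$. We also have $\lambda\sim q$ and $c\log(1/q)\to0$.

The main result of [12, Section 2.1] is that, as $x\to\infty$ and $b\to\infty$ in any manner,

$$
\mathbb P[N>x]\sim\frac{\alpha\,\Gamma(\lambda x,\alpha)}{x^\alpha\,\ell(x\wedge a)},\qquad \Gamma(z,\alpha)=\int_z^\infty e^{-u}u^{\alpha-1}du. \tag{2.2}
$$

Hence, for fixed $C_0$ and large $b$,

$$
\mathbb P[N>x]\asymp H(1/x)\quad(1\le x\le C_0a),\qquad\quad \mathbb P[N>x]\sim\frac{c\,e^{-\lambda x}}{qx}\quad(qx\to\infty). \tag{2.3}
$$

Since $\mathbb P[N>k]\le F(b)^{-1}\int_0^1e^{-kx}dH(x)$, Karamata's theorems [4] give, for all $x\ge1$ and $p>\alpha$,

$$
\mathbb P[N>x]\le CH(1/x),\qquad \mathbb E(N\wedge x)^p\le C_p\,x^pH(1/x). \tag{2.4}
$$

We need the following local form of (2.2).

**Proposition 1.** *Let $f(k)=k\,\mathbb P[N=k]\,e^{\lambda k}$. As $k\to\infty$ and $b\to\infty$ in any manner,*

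$$
f(k)\sim\alpha H(q+1/k)\int_0^\infty e^{-u}\Big(\frac{kq+u}{kq+1}\Big)^\alpha du .
$$

*In particular, for large $b$,*

$$
f(k)\asymp c\quad(k>a),\qquad\quad f(k)\sim c\quad(kq\to\infty). \tag{2.5}
$$

*Proof.* The part $x>x_0$ of (2.1) contributes $O(k(1-x_0/2)^{k-1})=o(H(1/k))$ to $f(k)$. In the other part we substitute $x=q+(1-q)u/k$ and obtain

$$
\frac1{F(b)}\int_0^{k(x_0-q)/(1-q)}(1-u/k)^{k-1}\,xh(x)\,du .
$$

We may assume that $kq\to z\in[0,\infty]$. Then $xh(x)/(\alpha H(q+1/k))$ tends to $((z+u)/(z+1))^\alpha$, which is read as $1$ if $z=\infty$. By monotonicity of $H$ and Potter's bound [4], this ratio is at most $C(1+u)^{\alpha+1}$. Since $(1-u/k)^{k-1}\le e^{-u/2}$, dominated convergence completes the proof. $\square$

Put $w=m\mathbb E(N\wedge a)^2$. Summing (2.5) shows that, for $p\ge0$,

$$
\mathbb E[N^p;N>a]\asymp c/q^p,\qquad mc/q^2\le Cw,\qquad w\le v\le Cw\ \text{ if }y\ge a. \tag{2.6}
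$$

We can now state the first main result.

**Theorem 1.** *For any $\epsilon>0$ there exist $b_0$ and $K$ such that, for all $b\ge b_0$ and all $m,n\ge1$ with $R\ge K$,*

$$
d_P\big(\mathcal L(\xi\mid S>n),\ \mathrm{PD}(\theta)\big)\le\epsilon .
$$

*If $\alpha<2$, the same is true with the condition $R\ge K$ replaced by $\mathbb P[S>n]\le1/K$.*

*Proof.* See Section 4. $\square$

The next proposition, also proved in Section 4, shows that the zone contains the usual large deviation ranges.

**Proposition 2.** *As $b\to\infty$, we have $R\to\infty$ in each of the following cases:*

1. *$m$ is bounded and $n\to\infty$;*
2. *$\alpha>1$, $n\to\infty$ and $n\ge(1+\delta)\mathbb ES$ for a fixed $\delta>0$;*
3. *$\alpha\le1$ and $n/\mathbb ES\to\infty$.*

**Corollary 1.** *Let $b\to\infty$. Suppose that $R\to\infty$, or that $\alpha<2$ and $\mathbb P[S>n]\to0$. Put $\chi=\min\{m\bar F(b),\,m/\log n\}$. Then, in probability given $S>n$,*

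$$
\xi_1\to1\iff\chi\to0,\qquad\qquad \xi_1\to0\iff\chi\to\infty .
$$

*Proof.* By Theorem 1, the two properties of $\xi_1$ are equivalent to $\theta\to0$ and $\theta\to\infty$, respectively. Now $1/\theta$ differs from $1/(mc)+(\log n)/m$ by at most $(\log m)/m$. This error is bounded, and it tends to zero when $mc\to\infty$. $\square$

### 2.1. Exact Asymptotics

We prove (1.2) separately in the power law region, where $qy$ is bounded, and in the exponential region, where $qy\to\infty$. Both proofs use the Fuk–Nagaev inequality [18, Corollary 1.8]: if the $Y_i$ are independent and centered, $p\ge2$ and $x>0$, then

$$
\mathbb P\Big[\sum Y_i\ge x\Big]\le C_p\,x^{-p}\sum\mathbb E(Y_i^+)^p+\exp\Big(-\eta_p\,x^2\Big/\sum\mathbb EY_i^2\Big). \tag{2.7}
$$

**Theorem 2.** *Let $C_0$ be fixed. If $b\to\infty$, $R\to\infty$ and $qy\le C_0$, then*

$$
\mathbb P[S>n]\sim m\,\mathbb P[N>y],\qquad B\sim e^{-\lambda y},\qquad\theta\sim mc\to0 .
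$$

*Moreover, $\xi\to(1,0,0,\dots)$ in probability given $S>n$.*

*Proof.* Put $r=m\mathbb P[N>y]$. From $R\to\infty$ we get $y\to\infty$, $r\le v/y^2\to0$, and $e^{-\eta y^2/v}=o(r)$ for every $\eta>0$. By (2.3), $r\asymp mH(1/y)$.

Fix $\epsilon\in(0,1/2)$. Let $T=\sum_jN_j\wedge y$, so that $\mathbb ET=n-y$, and let $T_i=T-N_i\wedge y$. Since $\operatorname{Var}T_i\le v$ and $\mathbb E[N\wedge y]\le\sqrt v$, we have $\mathbb P[|T_i-\mathbb ET|>\epsilon y]\to0$.

For the *lower bound*, consider the disjoint events

$$
E_i=\Big\{N_i>(1+\epsilon)y,\ \max_{j\ne i}N_j\le\epsilon y,\ |T_i-\mathbb ET|\le\epsilon y\Big\}.
$$

On each of them $S>n$, $|\xi_1-1|\le\epsilon$ and $\xi_2\le\epsilon$. As $m\mathbb P[N>\epsilon y]=O(r)$, their total probability is $(1-o(1))\,m\mathbb P[N>(1+\epsilon)y]$.

For the *upper bound*, fix $\delta\in(0,1/2)$. If $S>n$, then one of the following events occurs:

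- Some $N_i$ exceeds $(1-\epsilon)y$. This has probability at most $m\mathbb P[N>(1-\epsilon)y]$.
- Two of the $N_i$ exceed $\delta y$. This has probability $O(r^2)$.
- For some $i$, $N_i>\delta y$ and $T_i>\mathbb ET+\epsilon y$. By independence, this has probability $o(r)$.
- The sum $\sum_jN_j\wedge\delta y$ exceeds its mean by at least $y$. By (2.4) and (2.7) with $p=\alpha+2$, this has probability at most $C\delta^2r+o(r)$.

By (2.2), the ratios $\mathbb P[N>(1\pm\epsilon)y]/\mathbb P[N>y]$ are eventually as close to $1$ as we wish when $\epsilon$ is small. Letting $\delta\downarrow0$ and $\epsilon\downarrow0$ proves both $\mathbb P[S>n]\sim r$ and the claim about $\xi$.

Next, $mc=O(r)$ and $n/m\le2y\le2C_0/q$. Therefore $\theta\sim mc\to0$.

Finally, $\mathbb Ee^{tN}=\infty$ for $t\ge\lambda$ by (2.5). For $t<\lambda$, Jensen's inequality gives $e^{-tn}\mathbb Ee^{tS}\ge e^{-ty}$, and so $B\ge e^{-\lambda y}$. For $t=(1-\epsilon)\lambda$,

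$$
\log\mathbb Ee^{tS}\le t(n-y)+Ct^2v+m\,\mathbb E[e^{tN};N>y].
$$

Here $t^2v=O(v/y^2)\to0$. The last term is $O(r+mc)$, by splitting at $a$ and using (2.5). Thus $B\le e^{-(1-\epsilon)\lambda y+o(1)}$, which suffices because $\lambda y$ is bounded. $\square$

**Theorem 3.** *If $b\to\infty$, $R\to\infty$ and $qy\to\infty$, then*

$$
\mathbb P[S>n]\sim\frac{g(\theta)}{qy}\,B\qquad\text{and}\qquad d_P\big(\mathcal L(\xi\mid S>n),\ \mathrm{PD}(\theta)\big)\to0 .
$$

*Proof.* See Section 4. $\square$

The two theorems combine into one formula.

**Corollary 2.** *For any $\epsilon>0$ there exist $b_0$ and $K$ such that, for all $b\ge b_0$ and all $m,n\ge1$ with $R\ge K$, the ratio of the two sides of (1.2) differs from $1$ by at most $\epsilon$.*

*Proof.* Otherwise the claim fails along a sequence with $b,R\to\infty$ on which $qy$ is bounded or tends to infinity. In the first case, apply Theorem 2 and the relation $g(\theta)\sim\theta$ as $\theta\to0$. In the second, apply Theorem 3 and (2.3). $\square$

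When $n>\mathbb ES$, let $t$ be the point at which the infimum $B$ is attained, and let $\sigma^2$ be the variance of $S$ after exponential tilting by $t$. The Bahadur–Rao approximation is then $B/(t\sigma\sqrt{2\pi})$.

**Remark 1.** In the setting of Theorem 3, we show in (4.5) that $t\sim q$ and $\sigma\sim y/\sqrt\theta$. Hence

$$
\mathbb P[S>n]\sim\frac{\sqrt{2\pi}\,\theta^{\theta-1/2}e^{-\theta}}{\Gamma(\theta)}\cdot\frac{B}{t\sigma\sqrt{2\pi}} .
$$

The Bahadur–Rao approximation therefore errs by exactly the error of Stirling's formula at $\theta$. It is asymptotically correct if and only if $\theta\to\infty$.

For $\alpha<2$, the rare events outside the zone are of the classical light-tailed kind. Together with Corollary 2, the next result gives the exact asymptotics of every rare event $\{S>n\}$ as $b\to\infty$.

**Proposition 3.** *Let $\alpha<2$. If $b\to\infty$, $\mathbb P[S>n]\to0$ and $R$ is bounded, then $\theta\to\infty$ and $\mathbb P[S>n]\sim B/(t\sigma\sqrt{2\pi})$. Moreover, $\xi_1\to0$ in probability given $S>n$.*

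*Proof.* See Section 4. $\square$

For a fixed batch size, the Chernoff bound can be eliminated.

**Proposition 4.** *Let $m$ be fixed. As $n\to\infty$ and $b\to\infty$ in any manner,*

$$
\mathbb P[S>n]\sim m\,\big(1+\alpha\bar F(b)\log n\big)^{m-1}\,\mathbb P[N_b>n].
$$

*Proof.* We have $R\to\infty$ by Proposition 2, $y\sim n$ by (2.4), and $\theta\le mc\to0$. If $qy$ is bounded, then $c\log n\to0$, and the claim follows from Theorem 2 and (2.2). If $qy\to\infty$, then (4.4) below gives $(\lambda-t)n\sim\theta\to0$ and $\mathbb Ee^{tN}\sim1+c\log n$. Thus $B\sim(1+c\log n)^me^{-\lambda n}$ and $g(\theta)\sim mc/(1+c\log n)$. Now use Theorem 3 and (2.3). $\square$

## 3. Examples

The examples below are analytical consequences of the theorems; no simulations are reported.

**Example 1.** Let $L$ and $A$ be exponential with rates $2$ and $1$, so that $\alpha=2$ and $\ell\equiv1$. Suppose that the batch exceeds its expected number of attempts by a fixed percentage. By Proposition 2, Theorem 1 applies as $b\to\infty$, with $\theta\sim2me^{-2b}$. The passage from one responsible document to many thus takes place in a window of bounded width around $b=\frac12\log m$. For $m\sim e^{2b}/2$, the limit is $\mathrm{PD}(1)$, the law of the cycle proportions of a large random permutation [1]. In this limit, the worst document takes more than half of the excess with probability $\log2$, and its mean share is $0.6243\ldots$

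**Example 2.** Let the rates be $1$ and $2$, so that $\alpha=1/2$ and $H(x)=\sqrt x$. Suppose that $mc\to\theta_0\in(0,\infty)$ and $qn\to x$. By (2.1), for $0\le\tau<1$,

$$
\log\mathbb Ee^{\tau qS}\to\theta_0\int_1^\infty\frac{\tau\,dz}{(z-\tau)\sqrt z}=\theta_0\sqrt\tau\,\log\frac{1+\sqrt\tau}{1-\sqrt\tau}.
$$

As $\tau\uparrow1$, the right side is $\theta_0\log(4/(1-\tau))+o(1)$. By convexity, the limit of $B$ is therefore asymptotic to $e^{-x}(4ex/\theta_0)^{\theta_0}$ as $x\to\infty$. Since $q\mathbb ES\to2\theta_0$, Proposition 2 and Theorem 3 give

$$
\mathbb P[S>n]\approx\frac{4^{\theta_0}}{\Gamma(\theta_0)}\,x^{\theta_0-1}e^{-x},
$$

with a relative error that vanishes when first $b\to\infty$ and then $x\to\infty$. The prefactor $x^{-1}$ of one document has become $x^{\theta_0-1}$.

**Example 3.** Let $\alpha$ be arbitrary and let $m\bar F(b)\to\infty$. If $\log n\sim m/\theta_0$, then Proposition 2 applies, and the shares converge to $\mathrm{PD}(\theta_0)$. The limit depends neither on $\alpha$ nor on the rate at which $b$ grows. If instead $m=o(\log n)$, one document takes the whole excess. Concentration on a single document can thus be produced by going further into the exponential tail.

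## 4. Proofs

For $0<s\le\lambda$, put $t=\lambda-s$ and

$$
W=\mathbb Ee^{tN}\ge1,\qquad\theta_s=mc/W,\qquad\nu=\mathbb E[N;N\le a].
$$

Under the tilted measure $\mathbb P_t$, the $N_i$ are i.i.d. with

$$
k\,\mathbb P_t[N=k]=f(k)e^{-sk}/W. \tag{4.1}
$$

For fixed large $b$, (2.5) shows that $\mathbb E_tN$ increases continuously to infinity as $s\downarrow0$. Hence, if $n>\mathbb ES$, there is a unique *saddlepoint* $t\in(0,\lambda)$ with $m\mathbb E_tN=n$. At this point $B=W^me^{-tn}$, and for bounded $\Phi$,

$$
\mathbb E[\Phi(\xi);S>n]=B\sum_{j\ge1}e^{-tj}\,\mathbb E_t[\Phi(\xi);S=n+j]. \tag{4.2}
$$

**Lemma 1.** *Let $b\to\infty$, with arbitrary $m$ and $s\in(0,\lambda]$.*

*(i) We have $m\mathbb E_t[N^2;N\le a]\le Cw/W$ and, for $p>\alpha$, $m\mathbb E_t[N^p;N\le a]\le C_p\theta_s/q^p$.*

*(ii) If $s/q$ is bounded away from zero, then $W\to1$, $m\mathbb E_t[N^p;N>a]\asymp mc/q^p$ for $p\ge0$, and $m\mathbb E_tN\le m\nu+O(qw)$.*

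*(iii) If $s=o(q)$, then $W\sim1+c\log(q/s)$ and, for $p=1,2,3$,*

$$
m\mathbb E_t[N^p;N>a]\sim(p-1)!\,\frac{\theta_s}{s^p},\qquad m\mathbb E_t[N;N\le a]=m\nu+O(qw)+o(\theta_s/s).
$$

*Proof.* For $k\le a$ we have $1\le e^{tk}\le1+Cqk\le C'$. With (2.4), this gives (i). It also gives

$$
\mathbb E[e^{tN};N\le a]=\mathbb P[N\le a]+O(q\nu),\qquad m\mathbb E[Ne^{tN};N\le a]=m\nu+O(qw),
$$

where $q\nu\le\mathbb E[qN\wedge1]\to0$ by (2.4). The remaining terms are

$$
\mathbb E[N^pe^{tN};N>a]=\sum_{k>a}k^{p-1}f(k)e^{-sk}.
$$

In case (ii), this sum is of order $c/q^p$ by (2.5), and the claims follow using (2.6).

In case (iii), the terms with $k\le Ma$ are negligible for every fixed $M$. By (2.5), the sum is then asymptotic to $c\log(q/s)$ for $p=0$, and to $(p-1)!\,c/s^p$ for $p\ge1$. It remains to bound the effect of dividing $m\nu$ by $W$. We have $0\le W-1\le C(q\nu+c\log(q/s))$, $m\nu^2\le w$ and $\nu\le1/q$. Therefore

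$$
m\nu\,\frac{W-1}{W}\le Cqw+C\,\frac{\theta_s}{q}\log\frac qs=O(qw)+o(\theta_s/s).\qquad\square
$$

The next bound uses the mixture representation (2.1). It is valid at all frequencies, which lets us prove a local limit theorem however slowly $\theta$ grows.

**Lemma 2.** *For large $b$, $0<s\le\lambda$ and $|u|\le\pi$,*

$$
|\mathbb E_te^{iuN}|\le(1+u^2/s^2)^{-\eta c/W}.
$$

*Proof.* Put $\rho=(1-x)e^t$. By (2.1) and the triangle inequality,

$$
W-|\mathbb Ee^{(t+iu)N}|\ge e^t\int_q^1x\Big(\frac1{1-\rho}-\frac1{|1-\rho e^{iu}|}\Big)dH(x).
$$

The integrand is nonnegative, so we may keep only $x\le x_0$. There $\rho\ge1/2$ and $xh(x)\ge\eta c$. With $z=1-\rho$, we have

$$
|1-\rho e^{iu}|^2=z^2+4\rho\sin^2(u/2)\ge z^2+u^2/5,
$$

so the bracket is at least $u^2/(10z(z^2+u^2))$. As $x$ runs over $[q,x_0]$, the variable $z$ covers $[s,x_0/2]$, and $dz=e^tdx$. The right side is thus at least a constant multiple of

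$$
c\int_s^{x_0/2}\frac{u^2\,dz}{z(z^2+u^2)}=\frac c2\Big[\log\Big(1+\frac{u^2}{s^2}\Big)-\log\Big(1+\frac{4u^2}{x_0^2}\Big)\Big]\ge\frac c4\log\Big(1+\frac{u^2}{s^2}\Big).
$$

The last inequality holds for all $|u|\le\pi$ once $s$ is small. Divide by $W$ and use $1-z\le e^{-z}$. $\square$

**Lemma 3.** *Let $b\to\infty$, let $t$ be the saddlepoint, and let $\sigma^2=m\operatorname{Var}_tN$. Suppose that $\theta_s\to\infty$ and*

$$
\sigma^2\asymp m\mathbb E_tN^2\asymp\theta_s/s^2,\qquad m\mathbb E_tN^3=O(\theta_s/s^3),\qquad t\sigma\to\infty,\qquad\sigma=o(y).
$$

*Then $\mathbb P[S>n]\sim B/(t\sigma\sqrt{2\pi})$, and $\xi_1\to0$ in probability given $S>n$.*

*Proof.* Lyapunov's ratio is $O(\theta_s^{-1/2})$, so the characteristic function of $(S-n)/\sigma$ under $\mathbb P_t$ tends to $e^{-z^2/2}$. By Lemma 2, its modulus for $|z|\le\pi\sigma$ is at most

$$
\big(1+z^2/(C\theta_s)\big)^{-\eta\theta_s}\le(1+\eta z^2/C)^{-1},
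$$

as soon as $\eta\theta_s\ge1$. Fourier inversion and dominated convergence yield

$$
\sup_j\Big|\sigma\,\mathbb P_t[S=n+j]-\frac{e^{-j^2/(2\sigma^2)}}{\sqrt{2\pi}}\Big|\to0 .
$$

We have $\sum_{j\ge1}e^{-tj}\sim1/t$, and this sum is carried by $j=o(\sigma)$. Hence (4.2) gives the first claim.

Since $m\to\infty$, the same Fourier bound gives $\sup_j\mathbb P_t[S-N_m=j]=O(1/\sigma)$. Also, $\xi_1\le\max_iN_i/y$. A union bound in (4.2) then shows that

$$
\mathbb P[\xi_1>\epsilon\mid S>n]\le Cm\,\mathbb P_t[N>\epsilon y]=O(\sigma^2/y^2)\to0.\qquad\square
$$

*Proof of Theorem 3.* We first locate the saddlepoint, and then treat unbounded and bounded $\theta$ separately.

**Step 1: the saddlepoint.** Since $R\to\infty$, we have $qw\le qv=o(y)$, and (2.6) gives $mc/q=o(y)$. Moreover, $0\le m\mathbb E[N\wedge y]-m\nu\le m\mathbb E[N;N>a]=O(mc/q)$. Thus

$$
n=m\nu+y+o(y),\qquad qw=o(y). \tag{4.3}
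$$

By Lemma 1(ii), $m\mathbb E_tN<n$ eventually at $s=\delta q$, for every fixed $\delta\in(0,1)$. Hence the saddlepoint exists and satisfies $s=o(q)$. From now on, $s$ and $t$ refer to this point. We claim that

$$
sy\sim\theta_s\sim\theta,\qquad W\sim1+c\log(n/m). \tag{4.4}
$$

The first relation follows by comparing (4.3) with Lemma 1(iii). It can be written as $q/s\sim(y/m)(q/c)W$. Since $y\ge qv\ge qm$ and $\mathbb EN\le1/q$, we also have $1\le n/y\le1+q^{-2}$. Consequently,

$$
c\log(q/s)=c\log(n/m)+c\log W+O(c\log(1/q))=c\log(n/m)+o(W).
$$

Together with $W\sim1+c\log(q/s)$, this proves (4.4).

Next, $w=o(y/q)=o(\theta_s/s^2)$. Lemma 1 therefore gives $m\mathbb E_tN^2\sim\theta_s/s^2$ and $m\mathbb E_tN^3=O(\theta_s/s^3)$. As $\theta_s/m\le c\to0$, it also gives

$$
m(\mathbb E_tN)^2\le Cw+C\theta_s^2/(ms^2)=o(\theta_s/s^2).
$$

Hence

$$
t\sim q,\qquad\sigma\sim\sqrt{\theta_s}/s\sim y/\sqrt\theta. \tag{4.5}
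$$

**Step 2: $\theta\to\infty$.** Here $t\sigma\sim\sqrt\theta\,q/s\to\infty$ and $\sigma=o(y)$, so Lemma 3 applies. By (4.5) and Stirling's formula, $1/(t\sigma\sqrt{2\pi})\sim g(\theta)/(qy)$. Both claims of the theorem follow.

**Step 3: $\theta\to\theta_0\in[0,\infty)$.** We first show that short runs cannot produce the excess. Let $S'=\sum_{i\le m}N_i\mathbf 1(N_i\le a)$ and $D=\{S'\le n-y/2\}$. By Lemma 1(iii), (4.3) and (4.4), $\mathbb E_tS'=n-y+o(y)$. Inequality (2.7) with $p=\alpha+2$ and Lemma 1(i) give

$$
\mathbb P_t[D^c]\le C\theta_s(qy)^{-p}+\exp(-\eta Wy^2/v).
$$

Put $J=W\big(1+qy+\log^+(1/(mc))\big)\ge1$. Then $\log(qy/\theta_s)\le J$. By (2.3), $\mathbb P[N>y]\le c$ eventually, so $Wy^2/v\ge RJ$. It follows that

$$
\mathbb P_t[D^c]=o\big(\theta/(qy)\big). \tag{4.6}
$$

Now consider the first $m-1$ documents under $\mathbb P_t$, and write

$$
U'=\sum_{i<m}N_i\mathbf 1(N_i\le a),\qquad U''=\sum_{i<m}N_i\mathbf 1(N_i>a).
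$$

We have $\operatorname{Var}_tU'\le Cw=o(y^2)$ and $0\le S'-U'\le a=o(y)$. Hence $(n-U')/y\to1$ in probability. By (4.1), (2.5) and (4.4), for every $x>0$,

$$
(m-1)\,\mathbb P_t[N>xy]\to\theta_0\int_x^\infty z^{-1}e^{-\theta_0z}\,dz .
$$

For $\theta_0>0$, this is a Riemann sum, and $m\ge\theta/c\to\infty$. For $\theta_0=0$, the limit is read as zero, and the left side is $O(\theta\log(1/\theta))$. In both cases,

$$
m\,\mathbb E_t[N;a<N\le\epsilon y]\le C\theta\epsilon y .
$$

Thus the ranked values of $N_i/y$, $i<m$, and the sum $U''/y$ converge jointly in law to $(\zeta,\gamma)$. Here $\zeta$ is the ranked sequence of points of a Poisson process with intensity $\theta_0z^{-1}e^{-\theta_0z}dz$, and $\gamma=\sum_i\zeta_i$. If $\theta_0=0$, both are zero.

We convert this weak limit into a local one by size-biasing. Let $\Phi$ be bounded and continuous, and let $j\ge1$. On $D\cap\{S=n+j\}$ we have $S-S'>y/2$, so we may insert the factor

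$$
1=\sum_{i\le m}\frac{N_i\mathbf 1(N_i>a)}{S-S'} .
$$

By symmetry, the $m$ terms contribute equally. In the last one, $N_m$ must equal $\kappa=n+j-U'-U''$. Using (4.1), we obtain the exact identity

$$
\mathbb E_t[\Phi(\xi);S=n+j,\,D]=\frac{\theta_s}{y}\,
\mathbb E_t\Big[\Phi(\xi^{(j)})\,\frac{f(\kappa)e^{-s\kappa}}{c}\,\frac{y}{n+j-U'};\ \kappa>a,\ U'\le n-\frac y2\Big], \tag{4.7}
$$

where $\xi^{(j)}$ is the ranked version of $(N_1,\dots,N_{m-1},\kappa)/(y+j)$.

By (2.5), the variable inside the last expectation is bounded, uniformly in $j\ge1$. Let $j=o(y)$. Then $\kappa/y$ converges, jointly with the variables above, to $1-\gamma$. We also have $\mathbb P[\gamma=1]=0$, and $f(\kappa)/c\to1$ uniformly on $\{\kappa\ge\epsilon y\}$. The expectation therefore tends to

$$
I=\mathbb E\big[\Phi(\operatorname{rank}(1-\gamma,\zeta))\,e^{-\theta_0(1-\gamma)};\ \gamma<1\big].
$$

If $\theta_0=0$, then $I=\Phi(1,0,0,\dots)$. If $\theta_0>0$, then $\gamma$ has the Gamma law with shape and rate $\theta_0$, and it is independent of $\Pi=\zeta/\gamma$, which has law $\mathrm{PD}(\theta_0)$. Hence, by (A.1),

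$$
I=g(\theta_0)\int_0^1z^{\theta_0-1}\,\mathbb E\Phi(\operatorname{rank}(1-z,z\Pi))\,dz=\frac{g(\theta_0)}{\theta_0}\,\mathbb E\Phi(\Pi).
$$

In both cases, with $\Pi$ distributed as $\mathrm{PD}(\theta_0)$, the expression (4.7) equals $(g(\theta)/y)(\mathbb E\Phi(\Pi)+o(1))$ uniformly in $j\le\sqrt{y/q}$. It is $O(\theta/y)$ for all $j$.

Finally, $\sum_{j\ge1}e^{-tj}\sim1/q$, and the terms with $j>\sqrt{y/q}$ form a vanishing fraction of this sum. Substituting (4.6) and (4.7) in (4.2), we get

$$
\mathbb E[\Phi(\xi);S>n]=\frac{g(\theta)B}{qy}\big(\mathbb E\Phi(\Pi)+o(1)\big).
$$

The choice $\Phi\equiv1$ gives the asymptotics of $\mathbb P[S>n]$. General $\Phi$ gives the conditional law, since $\mathrm{PD}(\theta)$ is continuous in $\theta$. $\square$

*Proof of Proposition 3.* We first show that $qy\to\infty$. Suppose instead that $qy$ is bounded along a subsequence. Put $y'=y\vee1$ and $r'=m\mathbb P[N>2y']$. By (2.3), and by (2.4) with $p=2>\alpha$, for each fixed $M\ge1$,

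$$
m\mathbb P[N>My']\asymp r',\qquad m\mathbb E(N\wedge2y')^2\le Cy'^2r' .
$$

Passing to a further subsequence leaves three cases.

- If $r'\to\infty$, then $\sum_iN_i\wedge2y'$ has mean at least $n+y'(r'-1)$ and variance $O(y'^2r')$. Chebyshev's inequality gives $\mathbb P[S>n]\to1$.
- Suppose that $r'$ has a finite positive limit, and let $T=\sum_iN_i\wedge y$. The events $\{\max_iN_i>My'\}$ and $\{T\ge\mathbb ET-(M-2)y'\}$ together imply $S>n$. For large fixed $M$, both have probabilities bounded away from zero. They are increasing events of independent variables, and hence positively correlated by Harris's inequality [11]. So $\mathbb P[S>n]$ does not tend to zero.
- If $r'\to0$, then $y\to\infty$ and $1/R=O(r'\log(1/r'))\to0$.

Each case contradicts the assumptions, so $qy\to\infty$.

Now $v\le Cmc/q^2$ by (2.4) and (2.6), and $\mathbb P[N>y]\ge ce^{-3qy}$ by (2.3). Since $R$ is bounded,

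$$
(qy)^2\le Cmc\big(qy+\log^+(1/(mc))\big)\le C(mc\,qy+1).
$$

Thus $qy=O(mc)$ and $mc\to\infty$. As $n/m=O(1/q)$, we get $\theta\sim mc\to\infty$.

For fixed $\delta>0$, Lemma 1 gives, uniformly in $s\in[\delta q,\lambda]$,

$$
m\operatorname{Var}_tN\asymp m\mathbb E_tN^2\asymp mc/q^2,\qquad m\mathbb E_tN^3=O(mc/q^3). \tag{4.8}
$$

Here the squared mean is negligible because $N$ is tight under these tilted measures, while $\mathbb E_tN^2\asymp c/q^2\to\infty$. At $t=0$, (4.8) and Lyapunov's theorem show that $S$ is asymptotically normal. The assumption $\mathbb P[S>n]\to0$ then forces

$$
\sqrt{mc}/q\ll n-\mathbb ES\le y=O(mc/q). \tag{4.9}
$$

In particular, the saddlepoint exists. If it satisfied $s=o(q)$ along a subsequence, Lemma 1(iii) would give

$$
n-\mathbb ES=(1+o(1))\,\theta_s/s+O(mc/q).
$$

This contradicts (4.9), because $\theta_s/s=(mc/q)(q/s)/W$ and $W=o(q/s)$. Hence $s\asymp q$, $\theta_s\sim mc$ and $\sigma\asymp\sqrt{mc}/q$. Finally, by (4.8),

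$$
n-\mathbb ES=\int_0^tm\operatorname{Var}_\tau N\,d\tau=O(t\sigma^2).
$$

So (4.9) yields $t\sigma\to\infty$ and $\sigma=o(y)$, and Lemma 3 completes the proof. $\square$

*Proof of Theorem 1.* If the first claim fails, it fails along a sequence with $b,R\to\infty$ on which $qy$ is bounded or tends to infinity. This contradicts Theorem 2 or Theorem 3. If the second claim fails, it fails along a sequence with $b\to\infty$ and $\mathbb P[S>n]\to0$, on which $R$ is bounded or tends to infinity. This contradicts Proposition 3 or the first claim. $\square$

*Proof of Proposition 2.* In all three cases $y\to\infty$, because $n\le(m+1)y$ and $y\ge n-\mathbb ES$. Put $a'=y\wedge a$. By (2.3), $\mathbb P[N>y]\ge\eta H(1/a')e^{-3qy}$. By (2.6), $v\le Cm\mathbb E(N\wedge a')^2$. Therefore

$$
\frac1R\le C\,\frac{m\mathbb E(N\wedge a')^2}{y^2}\Big(\frac y{a'}+\log^+\frac1{mH(1/a')}\Big).
$$

The logarithm is $O(\log a')$. For $0<\beta<\alpha\wedge2$, (2.4) gives $\mathbb E(N\wedge a')^2\le Ca'^{\,2-\beta}$.

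In case 1, it follows that $1/R=O(a'^{-\beta}\log a')\to0$. In case 2, we have $m=O(y)$ and may take $\beta>1$, so $1/R=O(a'^{\,1-\beta}\log a')\to0$.

In case 3, put $z=mH(1/a')a'/y$. Since $\mathbb ES\ge ma'\mathbb P[N>a']$, we have $z\le C\,\mathbb ES/y\to0$. Using (2.4) with $p=2$, we obtain $1/R=O(z\log(1/z))\to0$. $\square$

## Appendix A. A note on the Poisson–Dirichlet law

We use two standard descriptions of $\mathrm{PD}(\theta)$ for $0<\theta<\infty$; see [17, Chapter 9].

First, let $\zeta$ be the ranked points of a Poisson process with intensity $\theta z^{-1}e^{-\beta z}dz$, $\beta>0$, and let $\gamma$ be their sum. Then $\gamma$ has the Gamma law with shape $\theta$ and rate $\beta$. The sequence $\zeta/\gamma$ is independent of $\gamma$ and has law $\mathrm{PD}(\theta)$.

Second, let $Z_1,Z_2,\dots$ be independent with density $\theta z^{\theta-1}$ on $(0,1)$. Then the ranked values of $Z_1\cdots Z_{i-1}(1-Z_i)$, $i\ge1$, have law $\mathrm{PD}(\theta)$. Separating the first term shows that, if $\Pi$ has this law, then

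$$
\int_0^1\theta z^{\theta-1}\,\mathbb E\Phi(\operatorname{rank}(1-z,z\Pi))\,dz=\mathbb E\Phi(\Pi). \tag{A.1}
$$

We define $\mathrm{PD}(0)$ as the point mass at $(1,0,0,\dots)$, and $\mathrm{PD}(\infty)$ as the point mass at the zero sequence. The family is then continuous on $[0,\infty]$. In the interior, this follows from the coupling $Z_i=U_i^{1/\theta}$, with $U_i$ uniform, and Scheffé's lemma. At the endpoints, it follows from $\mathbb E\sum_i\Pi_i^2=1/(1+\theta)$ and $\Pi_1^2\le\sum_i\Pi_i^2\le\Pi_1$.

## References

[1] R. Arratia, A. D. Barbour and S. Tavaré. *Logarithmic Combinatorial Structures: A Probabilistic Approach.* European Mathematical Society, 2003.

[2] S. Asmussen, P. Fiorini, L. Lipsky, T. Rolski and R. Sheahan. Asymptotic behavior of total times for jobs that must start over if a failure occurs. *Math. Oper. Res.* 33 (2008), 932–944.

[3] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.* 31 (1960), 1015–1027.

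[4] N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation.* Cambridge University Press, 1987.

[5] A. A. Borovkov and K. A. Borovkov. *Asymptotic Analysis of Random Walks: Heavy-Tailed Distributions.* Cambridge University Press, 2008.

[6] F. Caravenna, R. Sun and N. Zygouras. The Dickman subordinator, renewal theorems, and disordered systems. *Electron. J. Probab.* 24 (2019); arXiv:1805.01465.

[7] A. Chakrabarty. Effect of truncation on large deviations for heavy-tailed random vectors. *Stoch. Process. Appl.* 122 (2012); arXiv:1107.2476.

[8] P. Chleboun, S. Gabriel and S. Grosskinsky. Poisson–Dirichlet asymptotics in condensing particle systems. arXiv:2106.09625.

[9] A. Chong and K. Borovkov. Large deviation probabilities for sums of censored random variables with regularly varying distribution tails. arXiv:2506.03727.

[10] P. M. Fiorini, R. Sheahan and L. Lipsky. On unreliable computing systems when heavy-tails appear as a result of the recovery procedure. *ACM SIGMETRICS Perform. Eval. Rev.* 33 (2005).

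[11] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56 (1960), 13–20.

[12] P. R. Jelenković and E. D. Skiani. Distribution of the number of retransmissions of bounded documents. *Adv. Appl. Probab.* 47 (2015); arXiv:1210.8421.

[13] P. R. Jelenković and E. D. Skiani. Instability of sharing systems in the presence of retransmissions. arXiv:1409.5622.

[14] P. R. Jelenković and J. Tan. Characterizing heavy-tailed distributions induced by retransmissions. *Adv. Appl. Probab.* 45 (2013); arXiv:0709.1138.

[15] J. L. Jensen. *Saddlepoint Approximations.* Oxford University Press, 1995.

[16] N. I. Kazimirov. The occurrence of a gigantic component in a random permutation with a known number of cycles. *Discrete Math. Appl.* 13 (2003), 523–535.

[17] J. F. C. Kingman. *Poisson Processes.* Oxford University Press, 1993.

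[18] S. V. Nagaev. Large deviations of sums of independent random variables. *Ann. Probab.* 7 (1979), 745–789.

[19] J. Tan and N. B. Shroff. Transition from heavy to light tails in retransmission durations. *Proc. IEEE INFOCOM*, 2010.
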